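# Smoothed Best Policy Identification in Markov Decision Processes: Quadratic Horizon and the Gain from Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many calls to a generative model are needed to solve a discounted Markov Decision Process (MDP) that is chosen by an adversary and whose mean rewards are then perturbed by noise of scale $\sigma$. Let $H=1/(1-\gamma)$. Uniform sampling followed by planning in the empirical MDP reaches expected sub-optimality $\varepsilon$ with $O(SAH^2/(\sigma\varepsilon))$ samples, and no non-adaptive algorithm does better. The cubic horizon of the minimax rate thus disappears, although the transitions remain adversarial. Adaptive sampling lowers the dependence on the accuracy to $\Theta(\varepsilon^{-1/2})$. For $S\gtrsim H^2$ and small $\delta$, it also lowers the cost of finding the exact best policy with error probability $\delta$ from $\Theta(S^3AH^2/(\sigma\delta)^2)$ to $\Theta(S^2H^3/(\sigma^2\delta))$. Finally, perturbing the transitions too does not reduce the horizon exponent below 2, already with $O(\log H)$ states, whereas for MDPs of bounded size exact identification becomes linear in $H$. Our main tool is an explicit formula for the law of the samples given the empirical $Q$-function.

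## 1 INTRODUCTION

The sample complexity of Reinforcement Learning (RL) with a generative model is usually measured in one of two ways. The minimax approach gives the rate $SAH^3/\varepsilon^2$ for an $\varepsilon$-optimal policy, up to logarithms, where $S$ and $A$ count the states and actions (Azar et al., 2013). Uniform sampling attains this rate. The problem-specific approach of Al Marjani and Proutiere (2021) assigns to each MDP $\phi$ a characteristic time $T^*(\phi)$, which calls for adaptive sampling. It is the value of a non-convex program, and it blows up near MDPs with tied actions.

Al Marjani and Proutiere motivate their approach by observing that the minimax lower bound rests on an MDP tuned to $\varepsilon$ and $\gamma$. This raises two questions that neither approach answers. How much of the worst-case difficulty survives when fine tuning is forbidden? How much does adaptive sampling then save?

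We answer both by smoothed analysis (Spielman and Teng, 2004). An adversary picks any MDP, its mean rewards receive noise of scale $\sigma$, and performance is averaged over this noise. We obtain the following rates, with upper and lower bounds that match up to universal constants.

| | Static sampling | Adaptive sampling |
|---|---|---|
| Expected sub-optimality $\varepsilon$ | $\dfrac{SAH^2}{\sigma\varepsilon}$ | $\dfrac{SH^{7/2}}{\sigma^{3/2}\sqrt\varepsilon}$ |
| Exact best policy, error $\delta$ | $\dfrac{S^3AH^2}{\sigma^2\delta^2}$ | $\dfrac{S^2H^3}{\sigma^2\delta}$ |

The adaptive column is for small $\varepsilon,\delta$ and $S\gtrsim H^2$. Its exponent $7/2$ is matched when $S$ is exponential in $H$. For smaller $S$, our bounds for that entry differ by at most $O(\sqrt H)$. Our contributions are as follows.

1. We prove that with $n$ samples per (state, action) pair, the optimal policy of the empirical MDP has expected sub-optimality $O(H^2/(\sigma n))$, for every $n$. This improves on the minimax sample complexity by the factor $\sigma H/\varepsilon$. The gain therefore starts as soon as the noise can move values by more than $\varepsilon$.

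2. We devise an elimination algorithm that attains the adaptive rates, and we prove lower bounds for all four entries. Adaptive sampling, which does not improve the exponents of the minimax rate, here changes the dependence on $\varepsilon$ and $\delta$ quadratically.

3. We determine which horizon exponents survive a perturbation of the transition probabilities too. An MDP with $O(\log H)$ states that iterates a tent map has $T^*\gtrsim H^{2-\alpha}$, for any fixed $\alpha>0$, throughout a neighbourhood whose size does not depend on $H$. When $S$ and $A$ are fixed, $O(H)$ samples identify the best policy.

## 2 RELATED WORK

The minimax rate was established by Azar et al. (2013) and extended to wider ranges of $\varepsilon$ by Sidford et al. (2018), Agarwal et al. (2020) and Li et al. (2020). See Zurek and Chen (2026) for recent refinements. Li et al. perturb the rewards to break ties in a leave-one-out argument, and the resulting rate is the minimax one. Problem-specific guarantees appear in Zanette et al. (2019), Al Marjani and Proutiere (2021) and Kone and Jamieson (2026). Christ and Yannakakis (2023) study the smoothed running time of policy iteration.

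Rates faster than $n^{-1/2}$ are known under margin conditions (Farahmand, 2011; Hu et al., 2021; Wang et al., 2026). Even granted a margin condition of scale $\sigma$, that approach bounds the loss by about $H\|\widehat Q-Q^\star\|_\infty^2/\sigma$, which can be $H^4/(\sigma n)$. Our bound is smaller by $H^2$ and does not pass through the estimation error of $Q^\star$.

The exponents of $\varepsilon$ and $\delta$ have Bayesian precedents without dynamics. Komiyama et al. (2024) obtain simple regret of order $1/n$ in bandits. Jang et al. (2024) obtain a cost of order $1/\delta$, up to a logarithm, for best-arm identification. The $\varepsilon^{-1/2}$ trade-off goes back to sequential testing of a normal mean (Chernoff, 1961), and our schedule of error probabilities is in the spirit of Lai (1988).

We also borrow several ideas.

- The change of variables from noise to solution is the one used for objective perturbation (Chaudhuri et al., 2011). Bajgar et al. (2024) apply it to the map from rewards to $Q$-functions in inverse RL.
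- Removing bias with determinants appears in Dereziński and Mahoney (2019).
- Our bounds on near ties follow the shifting and isolation arguments of Kalai and Vempala (2005) and Beier and Vöcking (2006).
- Simulating through states whose action is already decided is due to Xu et al. (2021), in episodic regret minimization.
- Comparing kernels multiplicatively to reduce the horizon dependence appears in Li, Wang and Yang (2021).

## 3 PRELIMINARIES AND NOTATION

### 3.1 Discounted MDPs

Let $\mathcal M$ be the set of MDPs with discount factor $\gamma$, at most $S$ states, at most $A$ actions in each state, and rewards in $[0,1]$. Write $\mathcal X$ for the set of pairs $x=(s,a)$, and $s_x$ for the state of $x$. A sample of $x$ consists of a reward with mean $r_x$ and an independent next state with law $p_x$.

Policies are deterministic and stationary, and $P^\pi$ is the transition matrix of $\pi$. The gap of $x$ is $\Delta_x=V^\star(s_x)-Q^\star(x)$. Let $\mu_s^\pi(\cdot)$ be the expected discounted number of visits to a pair or a state, under $\pi$ from $s$. Its total mass is $H$, and
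$$V^\star(s)-V^\pi(s)=\sum_x\mu^\pi_s(x)\Delta_x.\tag{1}$$

### 3.2 Smoothed best-policy identification

For $\xi\in\mathbb R^{\mathcal X}$, let $\phi_\xi$ be $\phi$ with $\xi_x$ added to every reward of $x$. The vector $\xi$ is drawn once. The learner knows the state and action sets, $\gamma$ and $\sigma$, and samples from $\phi_\xi$. Values, gaps and the optimal policy $\pi^\star$ refer to $\phi_\xi$. Its rewards lie in an interval of length
$$L=1+\max_x\xi_x-\min_x\xi_x .$$

**Definition 1.** For $0<\sigma\le1/2$, the vector $\xi$ is *$\sigma$-smooth* if $\mathbb E L^2<\infty$ and $\xi$ has a positive density $g$ with $|\log g(u)-\log g(v)|\le\|u-v\|_1/\sigma$ for all $u,v$.

The upper bounds in Theorems 3 and 4 need only this property, and the coordinates may be dependent. The lower bounds and the table use the following instance.

**Assumption 1.** $S\ge4$, $A\ge2$, $H\ge4$, and the $\xi_x$ are independent with density $e^{-|u|/\sigma}/(2\sigma)$, where $\sigma\le1/(16\log(4SA))$.

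Under this assumption, $\mathbb EL^2\le2$ and $\mathbb P(\|\xi\|_\infty>1/4)\le1/256$.

An algorithm takes $\tau$ samples and returns a policy $\hat\pi$. It is *static* if it fixes the number of samples of every pair before observing any. Its *cost* is $\sup_{\phi\in\mathcal M}\mathbb E[\tau]$. We consider two requirements, in which $\mathbb E$ and $\mathbb P$ include the randomness of $\xi$:
$$\text{(val)}\quad\sup_{\phi,\,s}\ \mathbb E[V^\star(s)-V^{\hat\pi}(s)]\le\varepsilon,\qquad\qquad\text{(id)}\quad\sup_\phi\ \mathbb P(\hat\pi\ne\pi^\star)\le\delta .$$
The least costs of static algorithms meeting them are $N^{\rm val}_{\rm st}(\varepsilon)$ and $N^{\rm id}_{\rm st}(\delta)$. With arbitrary sampling and stopping rules, they are $N^{\rm val}_{\rm ad}(\varepsilon)$ and $N^{\rm id}_{\rm ad}(\delta)$.

### 3.3 Additional notation

We write $p_xV=\sum_{s'}p_x(s')V(s')$ and $\mathrm{sp}(V)=\max V-\min V$. The indicator vector of $s$ is $\mathbb 1(s)$, and $\mathrm{kl}$ is the Bernoulli KL divergence. The letters $c,C$ denote positive universal constants that may change from line to line. All proofs are in the appendix.

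## 4 SMOOTHED SAMPLE COMPLEXITY LOWER BOUNDS

### 4.1 Near ties

The difficulty of a perturbed MDP comes from the set $B_t=\{x:0<\Delta_x\le t\}$. Let $M_t=|B_t|$. Let $\Lambda_t(s)$ be the largest value of $V^\star(s)-V^\pi(s)$ among policies that use only pairs with gap at most $t$.

**Lemma 1.** *If $\xi$ is $\sigma$-smooth, then $\pi^\star$ is almost surely unique, and for all $t>0$ and all $s$:*

*(i) if $t\le\sigma$, then $\mathbb E|\{a:(s,a)\in B_t\}|\le2t/\sigma$, and hence $\mathbb EM_t\le2St/\sigma$;*

*(ii) $\mathbb E[M_t(M_t-1)]\le(SAt/\sigma)\,\mathbb EM_t$;*

*(iii) $\mathbb E\Lambda_t(s)\le(2Ht^2/\sigma)(1+AH^2t/\sigma)$.*

### 4.2 Lower bounds

**Theorem 1.** *Under Assumption 1, for $\varepsilon\le c\sigma H$ and $\delta\le c$,*
$$N_{\rm st}^{\rm val}(\varepsilon)\ge c\,\frac{SAH^2}{\sigma\varepsilon},\qquad N_{\rm st}^{\rm id}(\delta)\ge c\,\frac{S^3AH^2}{\sigma^2\delta^2}.$$

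A static algorithm must prepare for a near tie at every pair. An adaptive one pays only for those that occur.

**Theorem 2.** *There is a universal constant $C_0$ such that the following holds under Assumption 1, with $S_d=\lceil C_0^dH^2\rceil$.*

*(i) If $S\ge S_1$ and $\delta\le c$, then $N^{\rm id}_{\rm ad}(\delta)\ge c\,S^2H^3/(\sigma^2\delta)$.*

*(ii) If $d\in[1,H]$ is an integer, $S\ge S_d$ and $\varepsilon\le c\sigma/S_d^2$, then $N^{\rm val}_{\rm ad}(\varepsilon)\ge c\,SH^3\sqrt d/(\sigma^{3/2}\sqrt\varepsilon)$.*

The construction replaces the self-looping state of Azar et al. (2013) by a large block of states, in which the reward noise averages out. In front of these blocks it places a butterfly network of $d$ layers of decisions, so that one trajectory meets $d$ potential near ties.

## 5 ALGORITHMS

The static algorithm is the **plug-in rule**: take $n$ samples of every pair and return an optimal policy of the empirical MDP.

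For the adaptive rates, a single near tie must not trigger the sampling of all $S$ optimal pairs, as it does through the term $S/\Delta_{\min}^2$ in the allocation of Al Marjani and Proutiere (2021). We use **Elimination with Excursions (EwE)**. Its only parameter is an integer $k_\star\ge1$. Put $t_k=2^{-k}$, $t_\star=t_{k_\star}$ and $\delta_k=(t_\star/t_k)^4$.

EwE first samples each pair once. If $o_-$ and $o_+$ are the extreme rewards observed, all rewards lie in $[o_--1,o_++1]$, an interval of length $\hat L\le3L$. EwE maps this interval affinely onto $[0,1]$ and works with the normalized rewards.

Initially all actions are *active*. A state is *open* if it has at least two active actions. EwE runs phases $k=k_0,\dots,k_\star$, where $k_0=-\lfloor\log_2(H\hat L)\rfloor$.

### 5.1 Sampling rule

An *excursion* from $x$ starts by sampling $x$. After each sample it is killed with probability $1-\gamma$, in which case it ends at a cemetery $\dagger$. Otherwise it ends at the next state if that state is open, and continues with the only active action of that state if it is not.

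Let $\mathcal X_k$ be the set of active pairs at open states when phase $k$ starts. For each $x\in\mathcal X_k$, EwE runs excursions from $x$ until
$$K_k=\big\lceil48\,\hat L^2H^2t_k^{-2}\log(3|\mathcal X_k|/\delta_k)\big\rceil$$
of them have been killed. This takes $HK_k$ samples in expectation.

### 5.2 Elimination and stopping rules

Let $\tilde r_x$ be the average total reward of these excursions, and $\tilde p_x$ the empirical law of their endpoints. Since $\tilde p_x(\dagger)>0$, the right-hand side of
$$\widetilde Q(x)=\tilde r_x+\sum_{s\text{ open}}\tilde p_x(s)\max_{a\text{ active}}\widetilde Q(s,a),\qquad x\in\mathcal X_k,\tag{2}$$
is a monotone contraction. EwE solves (2) and deactivates each action whose value is more than $2t_k/\hat L$ below the best one in its state. It stops after phase $k_\star$, or when no state is open, and returns any active policy.

**Lemma 2.** *Suppose that all optimal actions are active when phase $k$ starts. Given $\xi$ and the past, with probability at least $1-\delta_k$, $\widetilde Q$ is within $t_k/\hat L$ of the normalized $Q^\star$ on $\mathcal X_k$.*

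## 6 SAMPLE COMPLEXITY ANALYSIS

**Theorem 3.** *Let $\xi$ be $\sigma$-smooth. For all $\phi\in\mathcal M$, all $n\ge1$ and all states $s$, the plug-in rule satisfies*
$$\mathbb E[V^\star(s)-V^{\hat\pi}(s)]\le\frac{12\,\mathbb E[L^2]\,H^2}{\sigma n},\qquad\mathbb P(\hat\pi(s)\ne\pi^\star(s))\le\frac{10\sqrt{\mathbb E[L^2]}\,H}{\sigma\sqrt n}.$$

The usual obstacle in analysing this rule is that the empirical optimal $Q$-function $\widehat Q$ depends on all the samples. We condition on $\widehat Q$. For fixed samples, $\xi\mapsto\widehat Q$ is a bijection, so the conditional law of the samples is their original law reweighted by $g$ and a Jacobian determinant. The determinant affects only one sample per state. The factor $g$ shifts each empirical mean by an amount of order its variance divided by $\sigma$. A total variance argument adds up these shifts.

**Corollary 1.** *Under Assumption 1, for $\varepsilon\le c\sigma H$ and $\delta\le c$,*
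$$N_{\rm st}^{\rm val}(\varepsilon)=\Theta\Big(\frac{SAH^2}{\sigma\varepsilon}\Big),\qquad N_{\rm st}^{\rm id}(\delta)=\Theta\Big(\frac{S^3AH^2}{\sigma^2\delta^2}\Big).$$

This follows from Theorems 1 and 3, with a union bound over states for the second rate.

Theorem 3 also contains the known minimax rate, in expectation from each initial state. A learner facing an unperturbed MDP can add Laplace noise itself, at an extra loss of at most $H\,\mathbb E\,\mathrm{sp}(\xi)\le CH\sigma\log(4SA)$. Optimizing $\sigma$ gives expected loss $C\sqrt{H^3\log(4SA)/n}$.

**Theorem 4.** *Let $\xi$ be $\sigma$-smooth and $t_\star\le\sigma$. For all $\phi\in\mathcal M$ and all $s$, EwE satisfies*
$$\mathbb P(\hat\pi\neq\pi^\star)\le\frac{CSt_\star}{\sigma},\qquad\mathbb E[V^\star(s)-V^{\hat\pi}(s)]\le\frac{CHt_\star^2}{\sigma}\Big(1+\frac{AH^2t_\star}\sigma\Big),$$
$$\mathbb E[\tau]\le C\,\mathbb E[L^2]\,H^3\left[\frac S{\sigma t_\star}\log\Big(2+\frac{SAt_\star}\sigma\Big)+\frac{SA}{\sigma^2}\log\frac{2SA\sigma}{t_\star}\right].$$

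When $t_\star\le\sigma/(SA^2)$, the bracket is $O(S/(\sigma t_\star))$. Taking $t_\star$ to be a small constant multiple of $\sigma\delta/S$, or of $\sqrt{\sigma\varepsilon/H}$, and using Theorem 2 gives the adaptive rates.

**Corollary 2.** *Under Assumption 1, let $S\ge S_1$, $\delta\le c/A^2$ and $\varepsilon\le c\sigma/(S^2A^4H^3)$. Then*
$$N^{\rm id}_{\rm ad}(\delta)=\Theta\Big(\frac{S^2H^3}{\sigma^2\delta}\Big),\qquad\frac{c\,SH^3}{\sigma^{3/2}\sqrt\varepsilon}\le N_{\rm ad}^{\rm val}(\varepsilon)\le\frac{C\,SH^{7/2}}{\sigma^{3/2}\sqrt\varepsilon}.$$
*The last upper bound is tight when $S\ge S_{\lfloor H\rfloor}$.*

Despite their higher powers of $H$, these rates are below the static ones in the stated range. For exact identification, adaptivity saves a factor of order $SA/(H\delta)$.

Theorems 3 and 4 bound expectations of non-negative quantities. They therefore extend, up to a constant, to any density dominated by a constant multiple of a smooth one. For independent $\mathcal N(0,\sigma^2)$ noise, continue the log-density linearly beyond $\pm\sigma\sqrt{2\log(SA)}$. The constant is then at most $e$, and the smoothness parameter is $\sigma/\sqrt{2\log(SA)}$.

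## 7 PERTURBED TRANSITIONS

We now ask whether the factor $H^2$ is itself due to finely tuned transitions. Let $\phi_{\xi,\eta}$ be $\phi_\xi$ with kernel $p_x^\eta(s')\propto p_x(s')e^{\eta_{x,s'}}$. This perturbation preserves the transition graph. If $\eta$ is independent of $\xi$, our upper bounds still hold, by conditioning on $\eta$.

**Theorem 5.** *For each $\alpha\in(0,1)$ there are $\nu>0$ and $K_0$ with the following property. For every integer $K\in[K_0,\log_4(\nu H)]$, there are MDPs $\phi,\phi'$ with $2K+3$ states and at most two actions per state such that, whenever $\|\xi\|_\infty,\|\eta\|_\infty\le\nu/8$:*

*(i) $\phi_{\xi,\eta}$ and $\phi'_{\xi,\eta}$ have no common optimal policy;*

*(ii) at every pair, the KL divergence between their samples, in either direction, is at most $4^{-(1-\alpha)K}/H$.*

Thus $T^*(\phi_{\xi,\eta})\ge4^{(1-\alpha)K}H$ throughout the box, which is of order $H^{2-\alpha}$ for the largest $K$. If the perturbation falls in the box with probability at least $1/2$, Lemma 3 below shows that any algorithm with error probability at most $1/16$ needs at least half this many samples. So no bound of the form $\mathrm{poly}(S,A,1/\sigma)H^{2-\alpha}$ is possible for exact identification. An exponential dependence on the size of the MDP, however, allows the exponent 1.

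**Theorem 6.** *Under Assumption 1, let the $\eta_{x,s'}$ be further independent Laplace variables of scale $\sigma$. There is a constant $C_{S,A}$, depending only on $S$ and $A$, such that for every $\phi\in\mathcal M$ and $\delta\in(0,1)$ the plug-in rule returns the optimal policy of $\phi_{\xi,\eta}$ with probability at least $1-\delta$ whenever*
$$n\ge C_{S,A}\,H\,\frac{\log^2(2/\delta)}{\sigma^2\delta^2}.$$

Theorem 5 with $K$ fixed shows that the linear dependence on $H$ is necessary.

## 8 CONCLUSION

The cubic horizon of the minimax rate requires finely tuned rewards. Once these are perturbed, the plug-in rule has quadratic horizon dependence and is optimal among static algorithms, and adaptive sampling brings a further polynomial gain. For exact identification, the exponent 2 survives perturbation of the transitions and falls to 1 for MDPs of bounded size.

Two ranges remain open for adaptive sampling. We have not determined the exponent of $H$ in $N_{\rm ad}^{\rm val}$, between $3$ and $7/2$, when $S$ is polynomial in $H$. Our adaptive lower bounds also do not cover $S\ll H^2$. Learning from a single trajectory is a further question, since the sample counts then depend on $\xi$.

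## A Near ties: Proof of Lemma 1

Let $x$ be a pair whose state has at least two actions. Let $V^{-x}$ be the optimal value function after deleting $x$, and put
$$\vartheta_x=V^{-x}(s_x)-r_x-\gamma p_xV^{-x}.$$
This threshold depends only on the other coordinates $\xi_{-x}$.

If $\xi_x\le\vartheta_x$, then $V^{-x}$ solves the full Bellman equation. Hence $\Delta_x=\vartheta_x-\xi_x$, and the other gaps are functions of $\xi_{-x}$. If $\xi_x>\vartheta_x$, then $x$ is the only optimal action in its state. Indeed, otherwise $V^\star=V^{-x}$ and $\Delta_x<0$. Ties therefore require $\xi_x=\vartheta_x$, which has probability zero.

A translation by $t$ changes the conditional density of $\xi_x$ by a factor of at most $e^{t/\sigma}$. Translating the half-lines above and below $\vartheta_x$ gives
$$\mathbb P(x\in B_t\mid\xi_{-x})\le(e^{t/\sigma}-1)\,\mathbb P(\xi_x>\vartheta_x\mid\xi_{-x}),\tag{3}$$
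$$\mathbb P(x\in B_t\mid\xi_{-x})\le(t/\sigma)\,\mathbb P(\xi_x<\vartheta_x\mid\xi_{-x}).\tag{4}$$

**Proof of (i).** Sum (3) over the actions of $s$. The events on the right are disjoint, and $e^{t/\sigma}-1\le2t/\sigma$.

**Proof of (ii).** For $y\neq x$, the event $\{x\in B_t\}$ is determined by $\xi_{-y}$ on $\{\xi_y<\vartheta_y\}$. By (4), $\mathbb P(x,y\in B_t)\le(t/\sigma)\mathbb P(x\in B_t)$. Sum over $x$ and $y$.

**Proof of (iii).** By (1), $\Lambda_t\le Ht$, so we may assume $t\le\sigma$. Let $\pi^x$ be $\pi^\star$ modified to use $x$. View discounting as killing. The loss of a policy counted in $\Lambda_t$ is at most $t$ times its expected number of uses of $B_t$.

Decompose according to the first pair $x\in B_t$ that is used, and the next different one $y$, if any. Until it reaches $s_y$, the trajectory follows $\pi^x$. From then on it lasts $H$ steps in expectation. Hence
$$\Lambda_t(s)\le t\sum_{x\in B_t}\mu_s^{\pi^x}(x)\Big[1+H\sum_{y\in B_t\setminus\{x\}}\mu^{\pi^x}_{s_x}(s_y)\Big].$$
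As in (ii), inequality (4) lets us replace $\mathbf 1\{y\in B_t\}$ by $t/\sigma$ under the expectation. Since $\sum_y\mu^{\pi^x}_{s_x}(s_y)\le AH$,
$$\mathbb E\Lambda_t(s)\le t\,(1+AH^2t/\sigma)\sum_x\mathbb E\big[\mu_s^{\pi^x}(x)\mathbf 1\{x\in B_t\}\big].$$

Fix $\xi_{-x}$. The policy $\pi^x$ is the same for all $\xi_x<\vartheta_x$, and it is optimal at $\xi_x=\vartheta_x$. Each $V^\pi(s)$ is affine in $\xi_x$ with slope $\mu_s^\pi(x)$. So a policy that is optimal at some $\xi_x>\vartheta_x$ has slope at least $\mu_s^{\pi^x}(x)$. By (3), the last sum is at most $(2t/\sigma)\sum_x\mathbb E\mu_s^{\pi^\star}(x)=2Ht/\sigma$. ∎

## B Lower bounds

### B.1 Technical lemma

We use a version of Assouad's method. Let $(\phi^\theta)_{\theta\in\{\pm1\}^d}$ be MDPs that differ only in their transitions. Draw $\theta$ uniformly and independently of $\xi$, and let $\theta^j$ be $\theta$ with coordinate $j$ flipped. Write $n_\tau(x)$ for the number of samples of $x$, and $I_j=\sum_xn_\tau(x)\mathrm{KL}(p_x^\theta\|p_x^{\theta^j})$.

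**Lemma 3.** *Let $\mathcal S_0$ be a set of states, and let $E_1,\dots,E_d$ be disjoint events determined by $(\theta,\xi)$, with union $E$. Suppose that $E_j$ is invariant under $\theta\mapsto\theta^j$, and that on $E_j$ the optimal policies of $\phi_\xi^\theta$ and $\phi_\xi^{\theta^j}$ differ on $\mathcal S_0$. Then every algorithm of finite cost satisfies*
$$\mathbb P(E,\ \hat\pi\ne\pi^\star\text{ on }\mathcal S_0)\ge\tfrac14\mathbb P(E)-\tfrac18\sum_j\mathbb E[\mathbf 1_{E_j}I_j].$$

*Proof.* Fix $(\theta,\xi)\in E_j$ and put $y=\mathbb E[I_j\mid\theta,\xi]$. By the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1), the $\mathrm{kl}$ divergence between the probabilities of any event observable at time $\tau$ under the two MDPs is at most $y$. By Pinsker's inequality, the two error probabilities sum to at least $1-\sqrt{y/2}\ge1/2-y/4$. Integrate over $E_j$, where they have equal integrals, and sum over $j$. ∎

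We need two elementary facts. First, for independent Laplace variables $\xi,\xi'$ and an interval $J\subset[-\sigma,\sigma]$,
$$\mathbb P(\xi-\xi'\in J,\ |\xi|,|\xi'|\le2\sigma)\ge c|J|/\sigma,\qquad\mathbb P(\xi-\xi'\in J)\le|J|/(4\sigma).\tag{5}$$
Second, for $h\in[0.4H,0.6H]$ define $q(h)$ by $1-\gamma+\gamma q(h)=1/h$. Then $q(h)\in[2/(3H),2/H]$, and $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$ gives
$$\mathrm{kl}(q(h),q(h'))\le C(h-h')^2/H^3.\tag{6}$$

Below, rewards are deterministic, $z_0$ and $z_1$ are absorbing one-action states with unperturbed rewards $0$ and $1$, and $N$ is the cost of the algorithm.

### B.2 Proof of Theorem 1

**Expected sub-optimality.** Take $z_0$ and $S-1$ states with $A$ actions each. One of their pairs $x$ has $\mathbb En_\tau(x)\le2N/(SA)$. Let $x'$ be another pair at $s=s_x$, and let $0<u\le\sigma H$.

The pairs $x$ and $x'$ have reward 1. They move to $z_0$ with probabilities $q(H/2+\theta u)$ and $q(H/2)$ respectively, and otherwise stay at $s$. All other pairs have reward 0 and move to $z_0$. Relative to $V(z_0)$, the values at $s$ of using $x$, $x'$ or another pair $y$ are
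$$(1+\xi_x-\xi_{z_0})(H/2+\theta u),\qquad(1+\xi_{x'}-\xi_{z_0})H/2,\qquad\xi_y-\xi_{z_0}.$$

Let $E=\{\|\xi\|_\infty\le1/4,\ |\xi_x-\xi_{x'}|\le u/(2H)\}$. On $E$, the best pair is $x$ if $\theta=1$ and $x'$ if $\theta=-1$, and any other choice loses at least $u/4$. By (5), $\mathbb P(E)\ge cu/(\sigma H)$.

The counts are independent of $(\theta,\xi)$. If $N\le cSAH^3/u^2$, then (6) gives $\mathbb E[\mathbf 1_EI_1]\le\mathbb P(E)$. Lemma 3 with $\mathcal S_0=\{s\}$ then gives expected loss at least $cu^2/(\sigma H)$. This exceeds $\varepsilon$ for $u=C\sqrt{\varepsilon\sigma H}$, which proves the first bound.

**Exact identification.** Take $z_0,z_1$ and $S-2$ decision states with $A$ actions each. There are $d\ge S/4$ pairs $x_1,\dots,x_d$, at distinct decision states, with $\mathbb En_\tau(x_j)\le4N/(SA)$. Let $x_j'$ be another pair at the state of $x_j$, and let $0<u\le\sigma/S$.

Give the pairs $x_j,x_j'$ reward 1 and the other decision pairs reward 0. Every decision pair moves to $z_1$ with probability $1/2$ and otherwise to $z_0$, except that for $x_j$ this probability is $1/2+\theta_ju/H$. Then
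$$Q^\star(x_j)-Q^\star(x_j')=\xi_{x_j}-\xi_{x_j'}+\gamma\theta_ju(1+\xi_{z_1}-\xi_{z_0}).$$

Let $E_j$ be the event that $\|\xi\|_\infty\le1/4$ and $j$ is the only index with $|\xi_{x_j}-\xi_{x_j'}|\le u/4$. On $E_j$, the sign $\theta_j$ decides which of $x_j,x'_j$ is optimal. By (5), $\mathbb P(E_j)\ge cu/\sigma$.

Flipping $\theta_j$ costs a divergence of at most $Cu^2/H^2$ per sample of $x_j$. If $N\le cSAH^2/u^2$, Lemma 3 gives error probability at least $cSu/\sigma$. Take $u=C\sigma\delta/S$. ∎

### B.3 Proof of Theorem 2

**Construction.** Fix an integer $S'\in[S_d,S]$ and $0<u\le c_1\sigma/S'$, with $c_1$ a small universal constant. The states are $z_0$ and blocks $(j,b)$, for $1\le j\le d+1$ and $b\in\{\pm1\}^d$. Each block has $m=\lfloor(S'-1)/((d+1)2^d)\rfloor$ states. Moving to a block means moving to a uniform state in it.

- For $j\le d$, a state of $(j,b)$ is a *decision state*. It has actions $a=\pm1$ with reward 0. Action $a$ moves to $(j+1,b')$, where $b'$ is $b$ with coordinate $j$ set to $a$.
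- A state of $(d+1,b)$ has one action, with reward 1. It moves to $z_0$ with probability $q(h_b)$, where $h_b=H/2+u\langle\theta,b\rangle$, and otherwise to its own block.

There are $d2^dm\in[S'/8,S']$ decision states.

**A regularity event.** Put $\zeta=\sigma/(4d^2)$. For large $C_0$ we have $ud\le\zeta/4$. Let $G$ be the event that $|\xi_{z_0}|\le1/4$ and that:

- in each block $(d+1,b)$, the average $\bar\xi_b$ of $\xi$ satisfies $|\bar\xi_b|\le\zeta/H$;
- in each decision block, the average of $\max_a\xi_{s,a}$ is within $\zeta$ of its expectation;
- in each decision block and for each $a$, a fraction at least $\frac12-\frac1{4d}$ of the states satisfy $\xi_{s,a}-\xi_{s,-a}>\sigma/(2d)$.

By (5), the expected fraction in the last item is at least $\frac12-\frac1{8d}$.

For a decision state $s$, let $G_s$ be the event that $G$ holds for every value of $(\xi_{s,1},\xi_{s,-1})$ in $[-2\sigma,2\sigma]^2$. It depends only on the other coordinates. By Chebyshev's inequality, each of the at most $3(d+1)2^d$ block conditions fails with probability at most $Cd^4H^2/m$. Hence $\mathbb P(G_s)\ge1/2$ if $C_0$ is large.

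**Values on $G$.** Let $v_{j,b}$ be the average of $V^\star$ over block $(j,b)$. We have
$$v_{d+1,b}=H\xi_{z_0}+(1+\bar\xi_b-\xi_{z_0})h_b,$$
whose span over $b$ is at most $2\zeta$. By the second condition in $G$, the span grows by at most $2\zeta$ from a layer to the preceding one. So for a decision state $s$ in layer $j$,
$$\Gamma_s:=Q^\star(s,1)-Q^\star(s,-1)=\xi_{s,1}-\xi_{s,-1}+D_s,\qquad|D_s|\le2d\zeta=\sigma/(2d),\tag{7}$$
where $D_s$ does not depend on $\xi_{s,\pm1}$.

Changing $\theta_j$ from $-1$ to $1$ moves $v_{d+1,b}$ in the direction $b_j$ by an amount in $[u,3u]$. All terminal blocks reachable after action $a$ at $s$ have $b_j=a$, and $\gamma^d\ge1/4$. Hence $D_s$ increases by an amount in $[u/2,6u]$.

**Disjoint near ties.** Let $F_s$ be the event that $G$ holds, that $\Gamma_s\le-u/8$ when $\theta_j$ is set to $-1$, and that $\Gamma_s\ge u/8$ when it is set to $1$. Conditioning on $\theta$ and the coordinates outside $s$, and using (5) on $G_s$, gives $\mathbb P(F_s)\ge cu/\sigma$. On $F_s$ we have $|\Gamma_s|\le6u$ under both $\theta$ and $\theta^j$.

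Let $F_s'\subset F_s$ be the event that, in addition, every other decision state has gap above $6u$ under both $\theta$ and $\theta^j$. The events $F'_s$ are disjoint. By Lemma 1(i) and (ii) with two actions,
$$\sum_s\mathbb P(F_s\setminus F_s')\le2\,\mathbb E[M_{6u}(M_{6u}-1)]\le C(S'u/\sigma)^2.$$
Let $E_j$ be the union of the $F'_s$ over layer $j$. For small $c_1$, the union $E$ of the $E_j$ has probability at least $cS'u/\sigma$. By (6), $I_j\le C\tau u^2/H^3$. Since the $E_j$ are disjoint, Lemma 3 yields
$$\mathbb E[\tau]\le\frac{cS'H^3}{\sigma u}\quad\Longrightarrow\quad\mathbb P(E,\ \hat\pi\ne\pi^\star)\ge\frac{cS'u}\sigma.\tag{8}$$

**Proof of (i).** Take $d=1$, $S'=S$ and $u=C\sigma\delta/S$ in (8).

**Proof of (ii).** Start from a uniform state of the first layer. On $G$, by (7), $\pi^\star$ uses each action in a fraction at least $\frac12(1-\frac1{2d})$ of every decision block. Each block after the first layer is entered from two blocks. So each decision state has discounted occupancy at least
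$$\gamma^d\big(1-\tfrac1{2d}\big)^d/(2^dm)\ge d/(8S').$$
On $E$, all positive gaps are at least $u/8$. If $\hat\pi\ne\pi^\star$, the two policies have the same state occupancies in the first layer where they differ. By (1), the loss is then at least $du/(64S')$. The conclusion of (8) thus implies expected loss at least $cdu^2/\sigma$.

Take $S'=S_d$ and $u=C\sqrt{\sigma\varepsilon/d}$. We obtain $\mathbb E[\tau]\ge cS_dH^3\sqrt d/(\sigma^{3/2}\sqrt\varepsilon)$.

Finally, take $\lfloor S/S_d\rfloor$ disjoint copies with independent parameters $\theta$. The bound applies to the samples taken in each copy, since the other copies can be treated as internal randomness. Summing over copies completes the proof. ∎

## C Sample complexity of the plug-in rule

Let $D=(R_{x,i},Y_{x,i})_{x\in\mathcal X,\,i\le n}$ be the sampled rewards, before adding $\xi$, and the sampled next states. The array $D$ is independent of $\xi$. The empirical MDP has rewards $\hat r+\xi$, kernel $\hat p$, and optimal functions $\widehat Q,\widehat V$.

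For $Q\in\mathbb R^{\mathcal X}$, let $V_Q(s)=\max_aQ(s,a)$, let $\pi_Q$ be the greedy policy, and put
$$Z_{x,i}(Q)=R_{x,i}-r_x+\gamma\big(V_Q(Y_{x,i})-p_xV_Q\big),\qquad e_x(Q)=\frac1n\sum_iZ_{x,i}(Q).$$
For deterministic $Q$, the $Z_{x,i}(Q)$ are independent and centred, with variance
$$v_x(Q)\le\tfrac14+\gamma^2\mathrm{Var}_{p_x}[V_Q].$$
Call a function of $D$ *symmetric* if it is unchanged by permuting the samples of any one pair.

### C.1 Technical lemmas

Let $J_\pi=\det(I-\gamma P_1^\pi)$, where row $s$ of $P_1^\pi$ is $\mathbb 1(Y_{(s,\pi(s)),1})$. This determinant is positive because $P_1^\pi$ is stochastic, and it depends only on the first samples.

**Lemma 4.** *For every bounded symmetric $f$, $\ \mathbb E_D[f\det(I-\gamma\widehat P^\pi)]=\mathbb E_D[fJ_\pi]$.*

*Proof.* Each row of $I-\gamma\widehat P^\pi$ is an average of $n$ single-sample rows. By multilinearity, the determinant is the average of the determinants obtained by choosing one sample in each row. By exchangeability, all these choices contribute equally. ∎

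**Lemma 5.** *For almost every $Q$, and every $b$ with $1+\gamma\,\mathrm{sp}(V_Q)\le b\le n\sigma$,*
$$\mathbb E[e_x(\widehat Q)\mid\widehat Q=Q]\le\beta_x:=\frac bn+\frac{2v_x(Q)}{n\sigma}.$$

*Proof.* For fixed $D$, the map $\xi\mapsto\widehat Q$ is a bijection of $\mathbb R^{\mathcal X}$. Its inverse is
$$Q\mapsto Q-\hat r-\gamma\hat pV_Q=Q-r-\gamma pV_Q-e(Q).$$
On the open cone where $\pi$ is the unique greedy policy, $V_Q=\Pi Q$ for a selection matrix $\Pi$. The inverse is affine there, with determinant $\det(I-\gamma\hat p\,\Pi)=\det(I-\gamma\widehat P^\pi)$. These cones cover almost all of $\mathbb R^{\mathcal X}$. The change of variables formula and Lemma 4 give
$$\mathbb E[e_x(\widehat Q)\mid\widehat Q=Q]=\frac{\mathbb E_D\big[e_x(Q)\,J_{\pi_Q}\,g(Q-r-\gamma pV_Q-e(Q))\big]}{\mathbb E_D\big[J_{\pi_Q}\,g(Q-r-\gamma pV_Q-e(Q))\big]}.\tag{9}$$
On the right-hand side, $Q$ is deterministic.

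Write $e_x=Z_{x,1}/n+W$, and note that $|Z_{x,i}|\le b$. Condition on all of $D$ except samples $2,\dots,n$ of $x$. Then $J_{\pi_Q}$ is fixed, and the weight in (9) is a positive function $h(W)$ with $\log h$ being $1/\sigma$-Lipschitz.

Let $\mathbb E'$ be expectation under the law of $W$ reweighted by $e^{W/\sigma}$. The function $h(w)e^{-w/\sigma}$ is non-increasing, so its covariance with $W$ under $\mathbb E'$ is at most zero. With $Z=Z_{x,1}$, this gives
$$\frac{\mathbb E[Wh(W)]}{\mathbb E[h(W)]}\le\mathbb E'[W]=\frac{n-1}n\,\frac{\mathbb E[Z(e^{Z/(n\sigma)}-1)]}{\mathbb E[e^{Z/(n\sigma)}]}\le\frac{2v_x}{n\sigma}.$$
The last step uses $|e^z-1|\le2|z|$ for $|z|\le1$, and Jensen's inequality in the denominator. Averaging over the conditioned samples proves the lemma. ∎

### C.2 Proof of Theorem 3

Fix an initial state $s_0$. Since $\widehat V\ge\widehat V^{\pi^\star}$,
$$V^\star-V^{\hat\pi}\le(V^{\pi^\star}-\widehat V^{\pi^\star})+(\widehat V-V^{\hat\pi}).\tag{10}$$
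All true and empirical values lie in one interval of length $HL$.

**First term.** Condition on $\xi$, which fixes $\pi=\pi^\star$. By Cramer's rule, $\det(I-\gamma\widehat P^\pi)\widehat V^\pi(s_0)$ is a determinant whose rows are independent and unbiased. So is $\det(I-\gamma\widehat P^\pi)$. Their expectations are therefore the corresponding true determinants, and Lemma 4 gives
$$V^\pi(s_0)=\mathbb E_D[J_\pi\widehat V^\pi(s_0)]\,/\,\mathbb E_D[J_\pi].$$
Replace the first sample of each pair by a fresh copy. The resulting value $\check V^\pi$ has the law of $\widehat V^\pi$ and is independent of $J_\pi$. Moreover,
$$\|\check V^\pi-\widehat V^\pi\|_\infty\le H(1+\gamma HL)/n\le H^2L/n.$$
Hence $|V^\pi(s_0)-\mathbb E_D\widehat V^\pi(s_0)|\le H^2L/n$.

**Second term.** Condition on $\widehat Q$, which fixes $\hat\pi$ and $\widehat V$. Put $b=H\,\mathbb E[L\mid\widehat Q]\ge H$. Then $\mathrm{sp}(\widehat V)\le b$, and so $1+\gamma\,\mathrm{sp}(\widehat V)\le b$. We claim that
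$$\mathbb E[\widehat V(s_0)-V^{\hat\pi}(s_0)\mid\widehat Q]\le11b^2/(n\sigma).\tag{11}$$
The left-hand side is at most $b$, so we may assume $8b\le n\sigma$.

Write $\mu(s)=\mu_{s_0}^{\hat\pi}(s)$, computed with the true kernel, and $x=(s,\hat\pi(s))$. We have $\widehat V(s)=r_x+\xi_x+e_x+\gamma p_x\widehat V$, and therefore $\widehat V(s_0)-V^{\hat\pi}(s_0)=\sum_s\mu(s)e_x$. By Lemma 5, the left-hand side of (11) is at most $m:=\sum_s\mu(s)\beta_x$.

To bound the variances, let $U=\widehat V-\min\widehat V\in[0,b]$. Since $(1-\gamma)\min\widehat V\ge\min\xi$,
$$w(s):=U(s)-\gamma p_xU=r_x+\xi_x+e_x-(1-\gamma)\min\widehat V\le L+e_x .$$
As $w(s)$ is a function of $\widehat Q$, taking conditional expectations gives $w(s)\le b/H+\beta_x$. Thus
$$\gamma^2\mathrm{Var}_{p_x}[U]=\gamma^2p_xU^2-(U(s)-w(s))^2\le\gamma p_xU^2-U(s)^2+2b\,(b/H+\beta_x).$$
Summed against $\mu$, the first two terms telescope to $-U(s_0)^2\le0$. Hence $\sum_s\mu(s)v_x\le H/4+2b^2+2bm$, and
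$$m\le\frac{Hb}n+\frac{H/2+4b^2+4bm}{n\sigma}\le\frac{11b^2}{2n\sigma}+\frac m2 .$$
This proves (11). Since $\mathbb Eb^2\le H^2\mathbb EL^2$, inequality (10) yields the first bound of the theorem.

**Error probability.** Let $t>0$. If $\hat\pi(s)\ne\pi^\star(s)$, then either $s$ has a pair in $B_t$, or the loss at $s$ exceeds $t$. By Lemma 1(i) and Markov's inequality,
$$\mathbb P(\hat\pi(s)\ne\pi^\star(s))\le\frac{2t}\sigma+\frac{12\,\mathbb E[L^2]H^2}{\sigma nt},$$
and this is trivially true for $t>\sigma$. Take $t=H\sqrt{6\,\mathbb E[L^2]/n}$. ∎

## D Sample complexity of EwE

### D.1 Proof of Lemma 2

We use normalized rewards and set $V^\star(\dagger)=0$. Put $t=t_k/\hat L\le H$, $K=K_k$, $\ell=\log(3|\mathcal X_k|/\delta_k)$ and $\lambda=t/(24H^2)$.

Fix $x\in\mathcal X_k$. Suppose it has $m$ excursions, with $T$ steps in total. At step $i$, let $Q_i$ be the value of $Q^\star$ at the sampled pair, $R_i$ the reward, and $Y_i$ the next state or $\dagger$. Then $Z_i=R_i+V^\star(Y_i)-Q_i$ is a martingale difference with $|Z_i|\le2H$.

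For either sign, the coefficients $\theta_i=\pm\lambda-4\lambda^2Q_i$ are predictable, with $\theta_i^2\le2\lambda^2$ and $|\theta_iZ_i|\le1/2$. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, the process $\exp\sum_i(\theta_iZ_i-\theta_i^2Z_i^2)$ is a supermartingale. By Ville's inequality, except with probability $2e^{-\ell}$,
$$\lambda\Big|\sum_{i\le T}Z_i\Big|\le2\lambda^2\sum_{i\le T}(Z_i^2+2Q_iZ_i)+\ell\le2\lambda^2\sum_{i\le T}\big(V^\star(Y_i)^2-Q_i^2+3H\big)+\ell.$$
By a Chernoff bound for the number of killings, $T\le2HK$ except with probability $e^{-K/8}\le e^{-\ell}$.

Inside an excursion, $Q_{i+1}=V^\star(Y_i)$, because the active action of a state that is not open is optimal. Both sums therefore telescope. Divide by $\lambda m$, and use $K/m=\tilde p_x(\dagger)$ and $12\lambda H^2+\ell/(\lambda K)\le t$, to get
$$\big|\tilde r_x+\tilde p_xV^\star-Q^\star(x)\big|\le2\lambda\big(\tilde p_x(V^\star)^2-Q^\star(x)^2\big)+t\,\tilde p_x(\dagger).\tag{12}$$
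With probability at least $1-\delta_k$, this holds for all $x\in\mathcal X_k$.

Let $f_\pm(y)=y\pm(t-2\lambda y^2)$. Both functions increase on $[0,H]$, so $\max_{a\text{ active}}f_\pm(Q^\star(s,a))=f_\pm(V^\star(s))$. Writing $\mathcal T$ for the operator in (2), inequality (12) rearranges to
$$\mathcal Tf_+(Q^\star)\le f_+(Q^\star),\qquad\mathcal Tf_-(Q^\star)\ge f_-(Q^\star).$$
Iterating $\mathcal T$ gives $Q^\star-t\le f_-(Q^\star)\le\widetilde Q\le f_+(Q^\star)\le Q^\star+t$. ∎

### D.2 Proof of Theorem 4

Let $F$ be the first phase in which the conclusion of Lemma 2 fails, with $F=k_\star$ if there is none. A successful phase $k$ keeps all optimal actions and removes all pairs with gap above $4t_k$. Initially, all gaps are at most $H\hat L\le8t_{k_0}$. Hence at the start of each phase $k\le F$, all active pairs have gap at most $8t_k$, and $|\mathcal X_k|\le2M_{8t_k}$. By Lemma 2 and $\delta_{k_\star}=1$, we have $\mathbb P(F=j\mid\xi)\le\delta_j$. Sums below run over all integers $j\le k_\star$.

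**Accuracy.** The returned policy uses only pairs with gap at most $8t_F$. Therefore
$$\mathbb P(\hat\pi\ne\pi^\star)\le\sum_j\delta_j\,\mathbb P(M_{8t_j}\ge1),\qquad\mathbb E[V^\star(s)-V^{\hat\pi}(s)]\le\sum_j\delta_j\,\mathbb E\Lambda_{8t_j}(s).$$
Apply Lemma 1, noting that $\mathbb P(M_t\ge1)\le2St/\sigma$ for all $t$. For $j=k_\star-i$ we have $t_j=2^it_\star$ and $\delta_j=16^{-i}$. Both series are thus bounded by geometric ones, which gives the first two claims.

**Cost.** Let $\psi_j=M_{8t_j}\log(6M_{8t_j}/\delta_j)$, with $0\log0=0$. The sets $\mathcal X_k$ shrink and the $\delta_k$ increase. Hence $H|\mathcal X_k|K_k\le CL^2H^3\psi_{\min(k,F)}/t_k^2$. Moreover,
$$\mathbb E[\psi_{\min(k,F)}\mid\xi]\le\psi_k+\sum_j\delta_j\psi_j,\qquad\sum_{k\le k_\star}t_k^{-2}\le2t_\star^{-2},\qquad\delta_jt_\star^{-2}\le t_j^{-2}.$$
It follows that
$$\mathbb E[\tau]\le SA+CH^3\sum_j\frac{\mathbb E[L^2\psi_j]}{t_j^2}=SA+CH^3\,\mathbb E[L^2]\sum_j\frac{\bar{\mathbb E}\psi_j}{t_j^2},$$
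where $\bar{\mathbb E}$ refers to the density proportional to $L^2g$. The function $\log L^2$ is 2-Lipschitz for $\|\cdot\|_1$, so the logarithm of this density is $2/\sigma$-Lipschitz. The proof of Lemma 1 uses only this property, so the lemma applies with $\sigma/2$.

If $t_j\le\sigma/16$, Jensen's inequality for the size-biased law of $M=M_{8t_j}$ gives $\bar{\mathbb E}[M\log M]\le\bar{\mathbb E}M\,\log(\bar{\mathbb E}M^2/\bar{\mathbb E}M)$. By Lemma 1(i) and (ii), with $j=k_\star-i$,
$$\frac{\bar{\mathbb E}\psi_j}{t_j^2}\le\frac{CS}{\sigma t_\star}\,2^{-i}\Big(i+\log\Big(2+\frac{SAt_\star}\sigma\Big)\Big).$$
These terms sum to the first term of the claimed bound. If $t_j>\sigma/16$, use $M\le SA$. Those terms sum to at most $CSA\sigma^{-2}\log(2SA\sigma/t_\star)$. ∎

## E Perturbed transitions

### E.1 Proof of Theorem 5

Let $\lambda=2^{1-\alpha/2}$, $\beta=1/(2\lambda)>1/4$ and $\rho=30\cdot2^{-(1-\alpha)K}$. Choose $K_0$ so that $\rho\le1$. We take $\nu$ small in terms of $\alpha$, and the constants in $O(\cdot)$ are universal. The condition on $K$ gives $\nu H\beta^K\ge1$, $K\le H$ and $\gamma=1-O(\nu)$.

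**Construction.** The states are $z_1$ and $u_k,w_k$ for $0\le k\le K$, with $w_0=z_0$. All unperturbed rewards outside $z_1$ are 0.

- State $u_0$ moves to $z_1$ with probability $q$ and otherwise stays. We set $q=\nu/(8H)$ in $\phi$ and $q=(1+\rho)\nu/(8H)$ in $\phi'$. This is their only difference.
- State $u_{k+1}$ has two actions, leading deterministically to $u_k$ and to $w_k$.
- State $w_{k+1}$ moves to $z_1$ with probability $\nu\beta^{k+1}$, and otherwise to $u_k$ or $w_k$ with equal probabilities.

The perturbation multiplies each transition probability, and also the difference between the two values of $q$, by $1+O(\nu)$. The divergence per sample is thus $O(\nu\rho^2/H)$, which gives (ii) for small $\nu$.

**The values stay bounded.** Define
$$y_k=\frac{V^\star(u_k)-V^\star(w_k)}{\nu H\beta^k}$$
in $\phi_{\xi,\eta}$, and $y_k'$ likewise in $\phi'_{\xi,\eta}$. If $\tilde q$ is the perturbed value of $q$, then
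$$V^\star(u_0)=H\xi_{u_0}+(1+\xi_{z_1}-\xi_{u_0})\frac{\gamma\tilde qH^2}{1+\gamma\tilde qH}.$$
Hence $|y_0|,|y_0'|\le1$ and $y_0'-y_0\ge\rho/9$.

Let $\bar V_k$ be the mean value of the successor of $w_{k+1}$, given that it is not $z_1$. It averages $V^\star(u_k)$ and $V^\star(w_k)$ with weights $1/2+O(\nu)$. With $c_k=(1+O(\nu))\nu\beta^{k+1}$,
$$V^\star(u_{k+1})=\gamma\max\{V^\star(u_k),V^\star(w_k)\}+O(\nu),$$
$$V^\star(w_{k+1})=\xi_{w_{k+1}}+\gamma\bar V_k+\gamma c_k\big(V^\star(z_1)-\bar V_k\big).$$
We have $V^\star(z_1)=(1+O(\nu))H$. Summing the increments shows that all $V^\star(u_k)$ and $V^\star(w_k)$ are $O(\nu H)$. Subtracting the two equations gives a perturbed tent map:
$$y_{k+1}=(\lambda+O(\nu))|y_k|-1+O(\nu).$$
Since $\lambda<2$, for small $\nu$ this map preserves $[-2/\lambda,2/\lambda]$. The same holds for $y'_k$. Therefore $d_k:=|y_k'-y_k|\le4/\lambda\le3$.

**A common policy forces expansion.** Suppose one policy is optimal in both MDPs. At every state, the two values then differ by at most their difference at $u_0$, which is $\nu Hd_0$. The same action is used at $u_{k+1}$, so all reward terms cancel when we subtract the Bellman equations of the two MDPs. This leaves
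$$d_{k+1}\ge(\lambda-O(\nu))\,d_k-O(\nu)\,d_0 .$$
For small $\nu$, induction gives $d_k\ge d_0$ and $d_{k+1}\ge2^{1-\alpha}d_k$. Thus $d_K\ge2^{(1-\alpha)K}\rho/9>3$, a contradiction. ∎

### E.2 Proof of Theorem 6

**Stability of the optimal policy.** Fix a policy $\pi$ and a pair $x$ that it does not use. For each pair $y$, form the row
$$\Big(\sum_{s'}p_y(s')e^{\eta_{y,s'}}\Big)\cdot\big(\mathbb 1(s_y)-\gamma p_y^\eta,\ \ r_y+\xi_y\big).$$
Let $F_{\pi,x}$ be the determinant of the rows of the pairs used by $\pi$, followed by the row of $x$. By the Schur complement formula, it is a positive multiple of the advantage $Q^\pi(x)-V^\pi(s_x)$. It is affine in each $\xi_y$ and each $e^{\eta_{y,s'}}$ separately, and strictly increasing in $\xi_x$.

Consider the cube of radius $\rho\le1$ around $(\xi,\eta)$ in the sup norm. If $F_{\pi,x}$ vanishes in the cube, then it vanishes at a vertex or takes opposite signs at the ends of an edge. The first event has probability zero. Along a coordinate line, $F_{\pi,x}$ changes sign at most once. Conditioning on the other coordinates shows that a given edge has a sign change with probability at most $\rho/\sigma$.

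The numbers of edges, policies and pairs are bounded in terms of $S$ and $A$. So we can choose $\rho=c_{S,A}\sigma\delta$ such that, with probability at least $1-\delta/3$, no advantage vanishes in the cube. On this event, $\pi^\star$ is the unique optimal policy throughout the cube.

**The empirical MDP corresponds to a point of the cube.** Let $\ell=\log(12S^2A/\delta)$ and $\iota=3\ell/(\rho n)$, and suppose $n\ge2\ell/\rho^2$. By the Bernstein and Hoeffding inequalities, with probability at least $1-\delta/3$,
$$|\hat p_x(s')-p_x^\eta(s')|\le\tfrac\rho4\,p_x^\eta(s')+\iota,\qquad|\hat r_x-r_x|\le\rho/2\qquad\text{for all }x,s'.$$
Also $L\le C\ell$ with probability at least $1-\delta/3$.

Clip each $\hat p_x(s')$ to the interval with endpoints $(1\pm\rho/4)p_x^\eta(s')$, and renormalize. The result is a kernel $p^{\eta'}$ with $\|\eta'-\eta\|_\infty\le\rho$ and $\|\hat p_x-p_x^{\eta'}\|_1\le2S\iota$. Put
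$$\xi'=\xi+\hat r-r+\gamma(\hat p-p^{\eta'})\widehat V.$$
Then $\widehat Q$ solves the Bellman equation of $\phi_{\xi',\eta'}$. Moreover, $\|\xi'-\xi\|_\infty\le\rho/2+S\iota HL\le\rho$ once $n\ge CSH\ell^2/\rho^2$. So $\hat\pi$ is optimal at a point of the cube, and hence equals $\pi^\star$. ∎
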